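\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\TT}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Noise-to-signal ratio of frequency-averaged single-trajectory spectral densities in Gaussian processes with stationary increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the noise-to-signal ratio of a single-trajectory power spectral density can be lowered by averaging over a frequency band of width $\Delta\omega$. Let $\TT$ be the observation time and $B=\Delta\omega\,\TT/2\pi$. For every mean-square continuous centered Gaussian process with stationary increments, and every non-random non-negative weight $w$, we prove that the ratio obeys $\gamma_w^{-2}\le B+C\ln(B+2)$ with an absolute constant $C$. No regularity of the spectrum is assumed, and $\TT$ is arbitrary. The logarithm is necessary: for the flat weight, the supremum of $\gamma_w^{-2}$ over stationary Gaussian processes and positions of the band is $B+(5/(2\pi^2)+o(1))\ln B$ as $B\to\infty$, and white noise is not optimal. As $B\to0$, the infimum of $\gamma_w$ over stationary Gaussian processes, weights and positions tends to $1/\sqrt2$. For unrestricted Gaussian processes the infimum is zero at every $B>0$.
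\end{abstract}

\noindent Keywords: Single-trajectory power spectral density, Gaussian stochastic processes, Noise-to-signal ratio, Time-bandwidth product

\section{Introduction}

The spectral content of a real process $X(t)$ that has been recorded once, during a time $\TT$, is commonly described by the single-trajectory power spectral density (PSD)
\begin{equation}
S(\omega,\TT)=\frac1\TT\left|\int_0^\TT\D t\;\E^{\I\omega t}X(t)\right|^2 .
\end{equation}
Squarcini, Marinari, Oshanin, Peliti and Rondoni \cite{source} proved that for any centered Gaussian process its noise-to-signal ratio, the standard deviation divided by the mean, lies between $1$ and $\sqrt2$. The fluctuations are thus never smaller than the quantity to be measured.

When no further trajectories are available, the usual remedy is to average over neighbouring frequencies \cite{daniell}. One chooses a non-random probability measure $w$ on a band of width $\Delta\omega>0$ and considers
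\begin{equation}
S_w=\int w(\D\omega)\,S(\omega,\TT)\,,\qquad \mu_w=\overline{S_w}\,,\qquad
\gamma_w=\frac{\sqrt{\var S_w}}{\mu_w}\,,\qquad B=\frac{\Delta\omega\,\TT}{2\pi}\,.
\end{equation}
The overbar stands for the ensemble average, and we always assume $\mu_w>0$. The question addressed here is how far such averaging can improve on the bound $\gamma\ge1$.

The classical rule is that a band holds about $B$ independent values of the PSD \cite{grenander,BT}. This rule is asymptotic, and presumes a spectrum that varies little over the band and leaks little into it. At finite $\TT$, the correlations between frequencies depend strongly on the process \cite{ff}. A finite-time bound was obtained recently by P\'erez Castillo \emph{et al.} \cite{whittle} in a study of the Ornstein-Uhlenbeck process: if $w$ is carried by $m$ frequencies, then $\gamma_w^2\ge1/m$. This bound does not involve the width of the band, and it becomes empty for a continuous average. As we shall see, nothing better holds for unrestricted Gaussian processes, however narrow the band.

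We show that the situation changes for processes of the form
\begin{equation}\label{class}
X(t)=Y(t)+\xi_0+\xi_1t\,,
\end{equation}
where $Y$ is mean-square continuous with stationary increments, and $Y,\xi_0,\xi_1$ are real, centered and jointly Gaussian. This class contains all mean-square continuous centered stationary Gaussian processes, standard and fractional Brownian motion, their bridges, and their linearly detrended versions. Our main result is that \emph{there is an absolute constant $C$ such that, for every process \eqref{class}, every $\TT$, every band and every weight $w$ on it,}
\begin{equation}\label{main}
\gamma_w^2\ \ge\ \frac1{B+C\ln(B+2)}\,.
\end{equation}
The spectrum may have lines, gaps and any dynamic range, and $w$ may be chosen with full knowledge of it.

We also solve the extremal problem in two limits. Let $N(B)$ be the supremum of $\gamma_w^{-2}$ over mean-square continuous centered \emph{stationary} Gaussian processes, positions of the band and weights. Let $N_{\rm flat}(B)$ be the same supremum with $w$ uniform on the band. Then
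\begin{align}
2\le N(B)&\le2+O(B^2)\,, && B\to0\,,\label{narrow}\\
N_{\rm flat}(B)&=B+\left(\frac5{2\pi^2}+o(1)\right)\ln B\,, && B\to\infty\,.\label{wide}
\end{align}
Equation \eqref{narrow} says that an arbitrarily narrow band can lower $\gamma$ from $1$ to $1/\sqrt2$, and in the limit no further. Equation \eqref{wide} shows that both the coefficient of $B$ and the order of the correction in \eqref{main} are optimal. The value \eqref{wide} is approached at high frequencies by a spectrum four times higher outside the band than inside it. White noise gives only the coefficient $1/\pi^2$.

The closest mathematical results concern time-frequency limiting. The dimension theorem of Landau and Pollak \cite{LP}, the asymptotics of Landau and Widom \cite{LW} and the non-asymptotic bounds of Karnik, Romberg and Davenport \cite{KRD} describe, in our terms, white noise with a flat weight. Bounds based on rational approximation \cite{BeTo} tolerate arbitrary weights, but they require two separated sets, which here would be the band and the support of the spectrum. We treat an arbitrary weight together with an arbitrary spectrum by interpolating the Fourier transform of the trajectory at the zeros of an auxiliary Gaussian analytic function. The two classical tools involved are Hermite's contour formula for the interpolation error \cite{walsh} and the Edelman-Kostlan formula for the mean number of zeros \cite{EK,HKPV}.

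In Section~\ref{s:cov} we relate $\gamma_w$ to a covariance operator. In Section~\ref{s:zeros} we construct the auxiliary function and count its zeros, and in Section~\ref{s:int} we interpolate at them. Section~\ref{s:ineq} contains the proof of \eqref{main} and a bound on the moment-generating function of $S_w$. Section~\ref{s:lim} establishes \eqref{narrow} and \eqref{wide}, and Section~\ref{s:con} summarizes the results.

\section{The covariance operator}
\label{s:cov}

Throughout, $C$ denotes a positive absolute constant that may change from line to line. We choose the unit of time so that $\TT=1$ and put $x=\omega/2\pi$. The band becomes an interval $I$ of length $B$, and $S=|F(x)|^2$ with
\begin{equation}
F(z)=\int_0^1\D t\;\E^{2\pi\I zt}X(t)\,,\qquad z\in\mathbb C\,.
\end{equation}
Let $M$ be the operator on $L^2(w)$ with kernel $\overline{F(x)F^*(x')}$, and let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be its eigenvalues, padded with zeros if necessary. Then $\mu_w=\tr M$, and Wick's theorem gives
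\begin{equation}\label{wick}
\var S_w=\tr M^2+\iint w(\D x)\,w(\D x')\,\Big|\overline{F(x)F(x')}\Big|^2 .
\end{equation}
Consequently
\begin{equation}\label{rank}
\gamma_w^{-2}\le\frac{(\tr M)^2}{\tr M^2}\,.
\end{equation}

Gaussianity alone does not bound $\gamma_w^{-2}$ in terms of $B$. Take non-zero $x_1,\dots,x_m\in I$ with distinct moduli. The $2m$ functions $\cos2\pi x_jt$, $\sin2\pi x_jt$ are linearly independent in $L^2[0,1]$. Let $f_1,\dots,f_{2m}$ be the dual basis of their span, and let $X$ be a combination of the $f_j$ with independent standard normal coefficients. The $|F(x_j)|^2$ are then independent exponential variables with the same mean, and equal weights give $\gamma_w^2=1/m$ for any $m$.

We therefore turn to the class \eqref{class}. The spectral representation of processes with stationary increments \cite{yaglom} states that
\[
Y(t)-Y(0)=\xi t+\int_{y\ne0}\big(\E^{-2\pi\I yt}-1\big)Z(\D y)\,,
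\]
where $\xi$ is a random variable and $Z$ is an orthogonal random measure whose variance measure $\sigma$ satisfies $\int\min(1,y^2)\,\sigma(\D y)<\infty$. Integrals against $Z$ form a Hilbert space of complex random variables isometric to $L^2(\sigma)$. To accommodate the two variables $\xi_0+Y(0)$ and $\xi_1+\xi$, we add to the measure space at most two atoms, both of which are assigned the frequency $y=0$. We identify random variables with elements of the enlarged $L^2(\sigma)$, so that $\|\cdot\|$ is the root-mean-square norm. Then $X(t)$ is represented by $\E^{-2\pi\I yt}-1+c_0+c_1t$, with $c_0,c_1\in L^2(\sigma)$.

Integrating over $t$, we find that the function $F_y(z)$ representing $F(z)$ obeys
\begin{equation}\label{struct}
p(z)\,(z-y)\,F_y(z)=\E^{2\pi\I z}a_y(z)+b_y(z)\,,
\end{equation}
where $p(z)=z^2$ and $a_y,b_y$ are polynomials of degree at most two. Moreover, $|a_y(y)|=|b_y(y)|=y^2/2\pi$. If $\sigma$ has no mass at $y\neq0$, all the $F(z)$ lie in a space of dimension at most two, and \eqref{main} follows at once from \eqref{rank}. We exclude this case, so that neither $a$ nor $b$ vanishes $\sigma$-almost everywhere.

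Finally, we measure both $z$ and $y$ from the center of the band, so that $I=[-B/2,B/2]$. This translates the polynomial $p$ and preserves the form of \eqref{struct}.

\section{The zeros of an auxiliary Gaussian function}
\label{s:zeros}

By \eqref{struct}, $F_y(z)$ contains the factor $1/(z-y)$. We smooth this factor on the scale of the distance to the edges of the band. Put
\begin{equation}
\ell=\frac B2+1\,,\qquad L=\frac B2+3\,,\qquad d(z)=\frac{L^2-z^2}{2L}\,,\qquad \phi(z)=z+\I\,d(z)\,.
\end{equation}
For real $|x|<L$ we have $(L-|x|)/2\le d(x)\le L-|x|$. For $|z|\le L$ we have $|d'(z)|\le1$ and $|\phi'(z)|\le2$. Let $D_x$ be the open disc with center $x$ and radius $d(x)/4$. For $z\in D_x$ and real $y$ we get $|\phi(z)-\phi(x)|\le d(x)/2\le|\phi(x)-y|/2$, whence
\begin{equation}\label{comp}
\frac12\le\frac{|\phi(z)-y|}{|\phi(x)-y|}\le\frac32\,.
\end{equation}
The formula
\begin{equation}
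G_y(z)=\frac{z-y}{\phi(z)-y}\,F_y(z)
\end{equation}
therefore defines a non-zero analytic function $G$ on the union of these discs, with values in $L^2(\sigma)$. For real $x$ and non-real $z$ in this domain,
\begin{equation}\label{FG}
\|G(x)\|\le\|F(x)\|\,,\qquad \|F(z)\|\le\left(1+\frac{|d(z)|}{|\im z|}\right)\|G(z)\|\,.
\end{equation}

We shall use the variable $\rho=\int_0^x\D x'/d(x')=\ln[(L+x)/(L-x)]$, in which $\ln d$ has slope at most one and $[-L+1,L-1]$ has length $2\ln(2L-1)$. Cutting this interval into pieces that are short in $\rho$, we obtain a partition into
\begin{equation}\label{K}
K\le C\ln(B+2)
\end{equation}
intervals $J_k$, each contained in $I$ or disjoint from it, such that $|x-x_k|\le d_k/200$ on $J_k$. Here $x_k$ is the midpoint of $J_k$ and $d_k=d(x_k)\ge1/2$. We write $D_k=D_{x_k}$.

Let $e_j$ be an orthonormal basis of $L^2(\sigma)$ and let $\zeta_j$ be new independent standard complex Gaussian variables. Averages over the $\zeta_j$ are denoted by $\EE$. Set
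\begin{equation}
\zeta(v)=\sum_j\zeta_j\,(v,e_j)\,,\qquad g(z)=\zeta\big(G(z)\big)\,.
\end{equation}
Almost surely the series for $g$ converges locally uniformly to a non-zero analytic function \cite[Section 2.2]{HKPV}. Wherever $G(z)\neq0$, the ratio $|g(z)|^2/\|G(z)\|^2$ is exponentially distributed with mean one. Hence
\begin{equation}\label{gauss}
\EE\ln|g(z)|=\ln\|G(z)\|-\frac{C_{\rm E}}2\,,\qquad \EE\,\frac1{|g(z)|}=\frac{\sqrt\pi}{\|G(z)\|}\,,
\end{equation}
with $C_{\rm E}$ Euler's constant.

In the rest of this section $t$ denotes the imaginary part of $z=x+\I t$. Let $n$ be the number of zeros of $g$, with multiplicity, in the rhombus
\[
\Omega=\{x+\I t:\ |t|<(\ell-|x|)/16\}\,.
\]
Our goal is to prove
\begin{equation}\label{count}
\EE\,n\le B+C\ln(B+2)\,.
\end{equation}

Take $\psi(z)=\chi_1(x)\chi_2(t/d(x))$, where $\chi_1,\chi_2$ have values in $[0,1]$ and are smooth, with first and second derivatives bounded by $C$. We require that $\chi_1$ equal one on $[-\ell,\ell]$ and be supported in $(-L+1,L-1)$, and that $\chi_2$ equal one on $[-\frac18,\frac18]$ and be supported in $[-\frac16,\frac16]$. Then $\psi=1$ on $\Omega$, and the discs $D_k$ cover the support of $\psi$. Since $|d'|\le1$ and $|d''|\le1/d$, we have $|\nabla^2\psi|\le C/d_k^2$ on $D_k$.

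The distribution $(2\pi)^{-1}\nabla^2\ln|pg|$ counts the zeros of $pg$, and $\nabla^2\psi$ integrates to zero. Equation \eqref{gauss} thus yields the Edelman-Kostlan bound
\begin{equation}\label{EK}
\EE\,n\le\frac1{2\pi}\int\D^2z\;u\,\nabla^2\psi\,,\qquad u(z)=\ln\|p(z)G(z)\|\,.
\end{equation}
Define the local norms $\|v\|_x=\|v/(\phi(x)-y)\|$. By \eqref{struct} and \eqref{comp},
\begin{equation}\label{u}
\Big|u(z)-\ln\big\|\E^{2\pi\I z}a(z)+b(z)\big\|_{x_k}\Big|\le\ln2\,,\qquad z\in D_k\,.
\end{equation}
The six coefficients of $a$ and $b$ are linear combinations of finitely many values of \eqref{struct}, so their local norms are finite.

The two terms in \eqref{u} may cancel at some points, but this has little effect on the integral of the logarithm. Indeed, let $f_1,\dots,f_q$ be linearly independent entire functions. For all vectors $v_1,\dots,v_q$ of a Hilbert space, not all zero,
\begin{equation}\label{log}
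\int_{|z|<1}\D^2z\;\Big|\ln\Big\|\sum_if_i(z)v_i\Big\|-\ln\max_i\|v_i\|\Big|\le C_f\,,
\end{equation}
where $C_f$ depends only on the $f_i$. To see this, normalize $\max\|v_i\|=1$. The norm is then bounded from above. Taking the scalar product with a $v_i$ of norm one bounds it from below by $|f|$, where $f=\sum c_if_i$ and $\max|c_i|=1$. By equivalence of norms in finite dimension, $|f(z_*)|$ exceeds a fixed positive number at some point $z_*$ of the unit disc. The sub-mean-value inequality for $\ln|f|$ on $|z-z_*|<2$, where $|f|$ is uniformly bounded, now bounds the integral of the negative part of $\ln|f|$. This proves \eqref{log}.

We apply \eqref{log} on a unit disc with any center $z_0$, using the functions $(z-z_0)^j$ and $(z-z_0)^j\E^{2\pi\I(z-z_0)}$ with $j=0,1,2$. We do so for $\E^{2\pi\I z}a$, for $b$ and for their sum. The largest coefficient of the sum is the larger of the largest coefficients of its two terms. As $D_k$ is covered by $Cd_k^2$ unit discs, we obtain
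\begin{equation}\label{umax}
\int_{D_k}\D^2z\;\Big|u(z)-\max\big(\ln\|a(z)\|_{x_k}-2\pi t,\ \ln\|b(z)\|_{x_k}\big)\Big|\le Cd_k^2\,.
\end{equation}

Next let $\alpha_0(x)=\ln\sup_{z\in D_x}\|a(z)\|_x$. Inequality \eqref{log} for the functions $1,z,z^2$, rescaled to $D_k$, gives
\[
\int_{D_k}\D^2z\;\big|\ln\|a(z)\|_{x_k}-\alpha_0(x_k)\big|\le Cd_k^2\,.
\]
A quadratic polynomial has comparable suprema on overlapping discs of comparable radii. Together with \eqref{comp}, this shows that $\alpha_0$ changes by at most $C$ when $\rho$ changes by at most one. Convolving $\alpha_0$ in the variable $\rho$ with a fixed smooth bump function, we get a function $\alpha(x)$ with
\[
|\alpha-\alpha_0|\le C\,,\qquad|\alpha'|\le C/d\,,\qquad|\alpha''|\le C/d^2\,.
\]
Define $\beta(x)$ from $b$ in the same way. Then \eqref{umax} implies
\begin{equation}
\int_{D_k}\D^2z\;|u-U|\le Cd_k^2\,,\qquad U(x+\I t)=\max\big(\alpha(x)-2\pi t,\ \beta(x)\big)\,.
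\end{equation}
Replacing $u$ by $U$ in \eqref{EK} therefore costs at most $CK$. With $h=(\alpha-\beta)/2\pi$ we have, in the sense of distributions,
\[
\nabla^2U=\alpha''\,\one_{t<h(x)}+\beta''\,\one_{t>h(x)}+2\pi\big(1+h'(x)^2\big)\,\delta\big(t-h(x)\big)\,.
\]
Integrating this against $\psi$, we arrive at
\[
\EE\,n\le CK+\int_{-L+1}^{L-1}\D x\left(1+\frac C{d(x)}+\frac C{d(x)^2}\right)\le B+C\ln(B+2)\,,
\]
which is \eqref{count}.

\section{The interpolation formula}
\label{s:int}

We now prove that for every $0<\varepsilon\le1/2$ there is a linear space $\LL\subset L^2(\sigma)$ such that
\begin{align}
\dim\LL&\le B+C\ln(B+2)\ln(1/\varepsilon)\,,\label{dim}\\
\dist\big(F(x),\LL\big)^2&\le\varepsilon\,\|G(x)\|^2\le\varepsilon\,\|F(x)\|^2\qquad\text{for all }x\in I\,.\label{approx}
\end{align}
The error is relative at each frequency. This is what will allow us to use an arbitrary weight $w$.

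Fix $J_k\subset I$, and let $\Gamma$ be the boundary of $\Omega$. Since $\ell-|x_k|\ge\max(1,d_k/3)$, each of the four lines that carry $\Gamma$ is at distance at least $(\ell-|x_k|)/17\ge d_k/51$ from $x_k$. In particular,
\begin{equation}\label{half}
|x-x_k|\le\tfrac12|z-x_k|\le|z-x|\,,\qquad x\in J_k\,,\quad z\in\Gamma\,.
\end{equation}
The second bound in \eqref{FG} diverges at the two real vertices of $\Gamma$. We compensate for this with the polynomial $P(z)=\ell^2-z^2$, and define
\[
H_k=\frac{d_k^3}{P(x_k)}\oint_\Gamma|\D z|\;\frac{|P(z)|\,\|F(z)\|}{|z-x_k|^4\,|g(z)|}\,.
\]
On the right half of $\Gamma$ we have $|\im z|\ge|\ell-z|/17$ and $|d(z)|\le|\ell-z|+2$, and symmetrically on the left half. Also,
\[
1+|\ell\pm z|\le2(\ell\pm x_k)+|z-x_k|\le C(\ell\pm x_k)\,|z-x_k|/d_k\,.
\]
It follows that
\[
|P(z)|\left(1+\frac{|d(z)|}{|\im z|}\right)\le C\prod_\pm\big(1+|\ell\pm z|\big)\le C\,P(x_k)\,\frac{|z-x_k|^2}{d_k^2}\,.
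\]
As $G$ has only finitely many zeros on $\Gamma$, eqs.~\eqref{FG} and \eqref{gauss} give
\begin{equation}\label{H}
\EE\,H_k\le C\,d_k\oint_\Gamma\frac{|\D z|}{|z-x_k|^2}\le C\,.
\end{equation}
Thus $H_k$ is almost surely finite, and then the meromorphic function $PF/g$ has no pole on $\Gamma$.

For an integer $m\ge3$ put $\Theta(z)=g(z)(z-x_k)^m$. Consider the span of the derivatives $F^{(i)}(z_j)$, where $z_j$ runs over the zeros of $\Theta$ in $\Omega$ and $i\ge0$ is smaller than the multiplicity of $z_j$. If $\Theta(x)=0$, then $F(x)$ belongs to this span. For any other $x\in J_k$, the residue theorem shows that Hermite's integral
\begin{equation}
R(x)=\frac{\Theta(x)}{2\pi\I\,P(x)}\oint_\Gamma\D z\;\frac{P(z)F(z)}{\Theta(z)(z-x)}
\end{equation}
differs from $F(x)$ by an element of the span. Using \eqref{half} and $P(x)\ge P(x_k)/2$, we find
\begin{equation}\label{R}
\|R(x)\|\le C\,2^{-m}H_k\,|g(x)|\,.
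\end{equation}

It remains to compare $|g(x)|$ with $\|G(x)\|$ uniformly on $J_k$. We freeze the denominator of $G$ and set
\begin{equation}\label{Gk}
G^k_y(x)=\frac{x-y}{\phi(x_k)-y}\,F_y(x)\,,\qquad\theta(y)=\frac{d_k}{\phi(x_k)-y}\,,
\end{equation}
so that $|\theta|\le1$. By \eqref{comp},
\begin{equation}\label{GGk}
\tfrac12\|G(x)\|\le\|G^k(x)\|\le\tfrac32\|G(x)\|\,,\qquad x\in J_k\,.
\end{equation}
By \eqref{struct}, and by continuity at the zero of $p$, all the vectors $G^k(x)$ lie in one space of dimension at most six. Let $f_i$ be an orthonormal basis of that space. The geometric series
\[
G(x)=\sum_{j\ge0}\left(\frac{\phi(x_k)-\phi(x)}{d_k}\right)^j\theta^j\,G^k(x)
\]
gives
\begin{equation}\label{Q}
|g(x)|\le Q_k\|G(x)\|\,,\qquad Q_k=\frac32\sum_{j\ge0}2^{-j}\sum_i|\zeta(\theta^jf_i)|\,,\qquad\EE\,Q_k\le18\,.
\end{equation}
This holds almost surely at each $x\in J_k$, and hence, by continuity, at all of them simultaneously.

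We now choose $m=m_k$ to be the smallest integer $m\geq3$ for which $C2^{-m}H_kQ_k\le\sqrt\varepsilon$, with $C$ the constant in \eqref{R}. By \eqref{H} and \eqref{Q}, $\EE\,m_k\le C\ln(1/\varepsilon)$. Let $\LL$ be the sum of the corresponding spans over all $J_k\subset I$. Then \eqref{approx} follows from \eqref{R} and \eqref{Q}. The zeros of $g$ are common to all $k$, so $\dim\LL\le n+\sum_km_k$. By \eqref{K} and \eqref{count}, the mean of this number is at most the right-hand side of \eqref{dim}. Some realization of the $\zeta_j$ therefore satisfies both \eqref{dim} and \eqref{approx}.

\section{The noise-to-signal inequality and the moment-generating function}
\label{s:ineq}

Let $A:L^2(\sigma)\to L^2(w)$ be the integral operator with kernel $F_y(x)$, so that $M=AA^*$. Put $r=\max(\dim\LL,K)$, which again obeys a bound of the form \eqref{dim}. Replacing $F(x)$ by its projection on $\LL$ produces an operator of rank at most $r$. The squared Hilbert-Schmidt distance from $A$ to such operators is $\sum_{j>r}\lambda_j$, and so
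\begin{equation}\label{tail0}
\sum_{j>r}\lambda_j\le\varepsilon\int w(\D x)\,\|G(x)\|^2\,.
\end{equation}
Bounding the integral by $\tr M$ would force us to take $\varepsilon$ close to $1/B$, and would give a correction $\ln^2B$. To obtain a single logarithm, we show that the integral is controlled by the first $K$ eigenvalues.

For $J_k\subset I$, let $A_k$ and $\tilde A_k$ be the operators with kernels $\one_{J_k}(x)F_y(x)$ and $\one_{J_k}(x)G^k_y(x)$. The multiplier in \eqref{Gk} equals
\[
\frac{x-x_k}{d_k}\,\theta(y)+\frac{x_k-y}{\phi(x_k)-y}\,.
\]
Each term is a function of $x$ times a function of $y$, both bounded by one. The operator norms therefore satisfy $\|\tilde A_k\|\le2\|A_k\|$. Since $\tilde A_k$ has rank at most six, \eqref{GGk} gives
\[
\int_{J_k}w(\D x)\,\|G(x)\|^2\le4\tr\tilde A_k\tilde A_k^*\le24\|\tilde A_k\|^2\le96\|A_k\|^2\,.
\]
If $A_k\ne0$, then $\|A_k\|^2=(M\varphi_k,\varphi_k)$ for some unit vector $\varphi_k$ supported in $J_k$. These vectors are orthogonal, so the variational principle for sums of eigenvalues gives $\sum_k\|A_k\|^2\le\sum_{j\le K}\lambda_j$. With \eqref{tail0}, this yields
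\begin{equation}\label{tail}
\sum_{j>r}\lambda_j\le96\,\varepsilon\sum_{j\le K}\lambda_j\,.
\end{equation}
Now take $\varepsilon=1/96$. By the Cauchy-Schwarz inequality,
\[
\tr M\le2\sum_{j\le K}\lambda_j+\sum_{K<j\le r}\lambda_j\le\sqrt{r+3K}\,\sqrt{\tr M^2}\,.
\]
Hence $\gamma_w^{-2}\le r+3K\le B+C\ln(B+2)$ by \eqref{rank}, which proves \eqref{main}.

For general $\varepsilon$, eq.~\eqref{tail} implies $\lambda_{r+K}\le96\,\varepsilon\lambda_1$. The eigenvalues thus drop by a factor of order $\varepsilon$ after $B+C\ln(B+2)\ln(1/\varepsilon)$ terms. Up to the constant, this extends the upper bound of \cite{KRD} to all spectra and all weights.

The same construction constrains the whole distribution of $S_w$. The real and imaginary parts of the variables in $\LL$ span a real Gaussian space of dimension at most $2r$. By \eqref{approx}, the conditional mean of $S_w/\mu_w$ given this space has the form $\varepsilon'+\sum_{j\le2r}\nu_jZ_j^2$. Here the $Z_j$ are independent standard normal variables, $\varepsilon'\le\varepsilon$, $\nu_j\ge0$ and $\sum\nu_j=1-\varepsilon'$. Jensen's inequality gives, for $\kappa\ge0$,
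\[
\overline{\E^{-\kappa S_w}}\ge\E^{-\varepsilon'\kappa\mu_w}\prod_{j\le2r}(1+2\kappa\mu_w\nu_j)^{-1/2}\,.
\]
The right-hand side is smallest when the $\nu_j$ are equal, and it then decreases with $\varepsilon'$. Therefore
\begin{equation}
\overline{\E^{-\kappa S_w}}\ge\E^{-\varepsilon\kappa\mu_w}\left(1+\frac{(1-\varepsilon)\kappa\mu_w}r\right)^{-r}.
\end{equation}
In this sense, apart from a fraction $\varepsilon$ of its mean, $S_w$ is at least as dispersed as an average of $r$ independent exponential variables.

\section{Limiting cases of narrow and wide bands}
\label{s:lim}

In this section $X(t)=\int\E^{-2\pi\I yt}Z(\D y)$ is stationary, with spectral measure $\sigma$. Write $s(x)=\sin(\pi x)/\pi x$ and $s_y(x)=s(x-y)$, and let $v_y$ be $s_y$ regarded as an element of $L^2(w)$. Since $F_y(x)=\E^{\I\pi(x-y)}s_y(x)$, the operator $M$ is unitarily equivalent to
\begin{equation}
M_\sigma=\int\sigma(\D y)\;v_y\otimes v_y\,.
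\end{equation}

A real process has a symmetric spectrum, but this does not affect the suprema that we study. Given any finite measure $\sigma$ of compact support, shift both $\sigma$ and $w$ by $x_0$ and add the mirror image of the shifted $\sigma$. As $x_0\to\infty$, the contribution of the mirror image to the kernel of $M$ tends to zero uniformly, and so does $\overline{F(x)F(x')}$ in \eqref{wick}. Hence $\gamma_w^{-2}\to(\tr M_\sigma)^2/\tr M_\sigma^2$. Any $\sigma$ with $\tr M_\sigma<\infty$ can be approximated by its truncations. Optimizing also over the amplitude of $\sigma$, we see that for a given shape of the weight
\begin{equation}\label{Psi}
\sup\gamma_w^{-2}=\sup_\sigma\frac{(\tr M_\sigma)^2}{\tr M_\sigma^2}=\sup_\sigma\Psi(\sigma)\,,\qquad\Psi(\sigma)=2\tr M_\sigma-\tr M_\sigma^2\,.
\end{equation}
We shall twice use the following observation. Suppose that for $\sigma$-almost all $y$ the vector $v_y$ is within $\vartheta\|v_y\|$ of a fixed space of dimension at most two. The compression of $M_\sigma$ to that space has trace at least $(1-\vartheta^2)\tr M_\sigma$, and so
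\begin{equation}\label{two}
(1-\vartheta^2)\tr M_\sigma\le\sqrt{2\tr M_\sigma^2}\,.
\end{equation}

Consider first a narrow band, $B\le1/2$. For $|y|\ge1/2$, the function $-\sin\pi(x-y)/\pi y$ approximates $s_y(x)$ on $I$ with relative error $|x/y|\le B$. For $|y|<1/2$, the function $s_y$ is bounded away from zero on $I$, and $s(y)\cos\pi x$ approximates it with relative error at most $CB$. Both approximants lie in the span of $\cos\pi x$ and $\sin\pi x$, so \eqref{two} gives $N(B)\le2+O(B^2)$. Conversely, let $w$ have equal atoms at $\pm B/2$, and let $\sigma$ have equal atoms at $\pm(1+B/2)$. Since $s(1)=0$ and $s(1+B)\ne0$, the operator $M_\sigma$ is a non-zero multiple of the $2\times2$ identity. Thus $N(B)\ge2$, and \eqref{narrow} is proved.

We turn to \eqref{wide}, and assume $B\ge2$. The normalization of $w$ is irrelevant in \eqref{Psi}, so we take $w$ to be Lebesgue measure on $I$. Convolution with $s$ is an orthogonal projection $\Pi$ in $L^2(\mathbb R)$, with $(\Pi f)(y)=(f,s_y)$. Put $\Lambda=\one_I\Pi\one_I$, and $T_E=\Pi\one_E\Pi$ for a set $E$. Given $y$, let $E$ be whichever of $I$ and $\mathbb R\setminus I$ does not contain $y$, and define
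\[
\delta(y)=1+\dist(y,\partial I)\,,\qquad\eta(y)=\frac B{\delta(y)\,(B+\delta(y))}\,,\qquad\tau_m(y)=(T_E^ms_y,s_y)\,.
\]
Then $0\le\tau_m\le\tau_1=\int_Es_y^2$, and $\tau_1$ lies between two positive constant multiples of $\eta$. We call \emph{intermediate} the regime $\delta\to\infty$, $\delta/B\to0$, in which $\eta\sim1/\delta$. We claim that in this regime, for each fixed $m\ge1$,
\begin{equation}\label{tau}
\tau_m(y)=\frac{1+o(1)}{2\pi^2m\,\delta(y)}\,.
\end{equation}

To prove this, translate and reflect the line so that the nearest edge of the band is at $0$ and $y=-R$, with $R=\delta-1$. Then
\[
\one_E(x)s_y(x)=\frac1{2\pi\I R}\sum_\pm\pm\E^{\pm\I\pi(x+R)}f_R(x/R)\,,\qquad f_R(u)=\frac{\one_E(Ru)}{1+u}\,,
\]
and $f_R\to f=\one_{u>0}/(1+u)$ in $L^2$. On a function $\E^{\pm\I\pi x}h(x/R)$, the operator $\Pi$ acts by restricting the angular frequencies of $h$ to the interval between $0$ and $\mp2\pi R$. These restrictions converge strongly to the projections $\Pi_\mp$ on negative or positive frequencies. In $\tau_m=((\one_E\Pi\one_E)^{m-1}\one_Es_y,\one_Es_y)$, the cross terms between the two signs are $o(1/R)$ by the Riemann-Lebesgue lemma. Therefore
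\[
R\,\tau_m\to\frac1{4\pi^2}\sum_\pm\big((\one_{u>0}\Pi_\pm\one_{u>0})^{m-1}f,f\big)\,.
\]
The Mellin transform $\hat f(k)=\int_0^\infty\D u\,u^{-1/2+\I k}f(u)$ turns the two operators $\one_{u>0}\Pi_\pm\one_{u>0}$ into multiplication by $\lambda=(1\pm\tanh\pi k)/2$, in one order or the other. Also $\hat f(k)=\pi/\cosh\pi k$, so the spectral measure $|\hat f|^2\D k/2\pi$ equals $|\D\lambda|$. Each scalar product is thus $\int_0^1\lambda^{m-1}\D\lambda=1/m$, which proves \eqref{tau}.

The integrals of $v_y\otimes v_y$ over $I$ and over its complement are $\Lambda^2$ and $\Lambda-\Lambda^2$. From \eqref{tau} and $\tau_m\le C\eta$ we recover the trace formulas of Landau and Widom \cite{LW},
\begin{equation}\label{LW}
\tr\Lambda=B\,,\qquad\tr\Lambda^m(1-\Lambda)=\int_{y\notin I}\D y\;\tau_m(y)=\frac{1+o(1)}{\pi^2m}\ln B\,.
\end{equation}
For white noise $M_\sigma=\Lambda$, and the ratio in \eqref{Psi} is $B+(\pi^{-2}+o(1))\ln B$. Let instead $\sigma_0$ have density $1$ on $I$ and $4$ elsewhere. Its operator is $M_0=4\Lambda-3\Lambda^2$, and
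\[
2M_0-M_0^2=\Lambda+(7\Lambda-15\Lambda^2+9\Lambda^3)(1-\Lambda)\,.
\]
Since $7-15/2+9/3=5/2$, eq.~\eqref{LW} gives
\begin{equation}\label{Psi0}
\Psi(\sigma_0)=B+\left(\frac5{2\pi^2}+o(1)\right)\ln B\,.
\end{equation}

We must show that no spectrum does better. The first variation of $\Psi$ at $\sigma_0$ is $2q(y)$, where
\[
q(y)=\big((1-M_0)v_y,v_y\big)=\begin{cases}\tau_1-4\tau_2+3\tau_3\,,&y\notin I\,,\\-2\tau_1+5\tau_2-3\tau_3\,,&y\in I\,.\end{cases}
\]
The second line uses $T_I=\Pi-T_E$. Thus $q=O(\eta)$ everywhere. In the intermediate regime, \eqref{tau} gives $q=o(1/\delta)$ outside the band and $q\sim-1/(4\pi^2\delta)$ inside it. We absorb the inside term by means of the operator
\[
W=-\frac1{4\pi^2}\int_I\frac{\D y'}{\delta(y')}\,v_{y'}\otimes v_{y'}\,,\qquad(Wv_y,v_y)=-\frac1{4\pi^2}\int_I\frac{\D y'}{\delta(y')}\,|T_Is_y(y')|^2\,.
\]
Since $\int\D y'\,(v_y,v_{y'})^2\le1$, we have $\tr W^2\le\int_I\D y/\delta(y)^2\le C$.

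To evaluate $(Wv_y,v_y)$, note that $\|T_Es_y\|_2^2\le\tau_1\le C\eta(y)$. H\"older's inequality also gives $\|T_Es_y\|_\infty\le\|s\|_{4/3}\|\one_Es_y\|_4\le C\delta(y)^{-3/4}$. Splitting the integral at $\delta(y')=\delta(y)^{1/4}$, we get
\[
\int_I\frac{\D y'}{\delta(y')}\,|T_Es_y(y')|^2\le C\min\big(\eta(y),\,\delta(y)^{-5/4}\big)\,.
\]
This covers $y\notin I$. For $y\in I$ we have $T_Is_y=s_y-T_Es_y$, and
\[
\left|\int_I\D y'\,\frac{\delta(y)}{\delta(y')}\,s_y(y')^2-1\right|\le\tau_1+\int_I\frac{C\,\D y'}{(1+|y-y'|)\,\delta(y')}\le C\,\frac{\ln(1+\delta(y))}{\delta(y)}\,.
\]
It follows that $\tilde q(y)=q(y)-(Wv_y,v_y)$ is $O(\eta)$ everywhere and $o(\eta)$ in the intermediate regime, both inside and outside the band. With $V=M_\sigma-M_0$ we obtain
\begin{equation}\label{gap}
\begin{split}
\Psi(\sigma)-\Psi(\sigma_0)&=2\int\tilde q\;\D(\sigma-\sigma_0)+2\tr WV-\tr V^2\\
&\le2\int|\tilde q|\;\D(\sigma+\sigma_0)+\tr W^2\,.
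\end{split}
\end{equation}

The last step is to bound the mass of a competing $\sigma$. We divide the line into finitely many cells, on each of which \eqref{two} applies with $\vartheta=1/2$. Where $\dist(y,I)<1$, we have $\|v_y\|\ge1/C$ and $\|v_y-v_{y'}\|\le\pi|y-y'|$, so intervals of a small fixed length will do. Further out we use, on each side, the intervals $2^j\le\dist(y,I)<2^{j+1}$ with $1\le2^j<B$. On such a cell, replacing $y$ in the denominator of $s_y(x)$ by the far endpoint of the cell causes a relative error at most $1/2$, and the resulting functions span two dimensions. The remaining points have $\dist(y,I)\ge B$ and form one cell, on which we replace $x-y$ in the denominator by $-y$.

Let $\sigma_c$ be the restriction of $\sigma$ to a cell. The product of two positive operators has non-negative trace, so $\Psi(\sigma)\le\Psi(\sigma-\sigma_c)+\Psi(\sigma_c)$. Deleting the cells with $\Psi(\sigma_c)<0$ therefore increases $\Psi$. We may thus assume $\tr M_{\sigma_c}^2\le2\tr M_{\sigma_c}$ on every cell, and \eqref{two} then gives
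\[
\int\sigma_c(\D y)\,\|v_y\|^2=\tr M_{\sigma_c}\le64/9\,.
\]
Inside the band $\|v_y\|^2\ge1/C$ and $\eta\le1/\delta$, while outside it $\|v_y\|^2\ge\eta/C$. Hence the measure $\eta\,\D\sigma$ gives mass at most $C$ to each octave $2^j\le\delta<2^{j+1}$ and to the whole set $\delta\ge B$. The same is true of $\eta\,\D\sigma_0$.

For any $\varepsilon>0$, we have $|\tilde q|\le\varepsilon\eta$ on all the octaves below $B$, except for a number of them that is bounded independently of $B$. The right-hand side of \eqref{gap} is therefore $o(\ln B)$, uniformly in these $\sigma$. Together with \eqref{Psi} and \eqref{Psi0}, this proves \eqref{wide}.

\section{Conclusions}
\label{s:con}

We have examined how far frequency averaging can improve on the single-frequency bound $\gamma\ge1$ of \cite{source}. For general Gaussian processes the width of the band imposes no limit. For the processes \eqref{class}, whatever the spectrum and the non-negative weight, $\gamma_w^{-2}$ exceeds the time-bandwidth product $B$ by at most $C\ln(B+2)$. A small relative error $\gamma_w$ from one such trajectory thus requires
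\[
\Delta\omega\,\TT\ge\frac{2\pi}{\gamma_w^2}-O\left(\ln\frac1{\gamma_w}\right).
\]
For stationary processes, the smallest ratio in a vanishingly narrow band tends to $1/\sqrt2$, and the best logarithmic coefficient for the flat average is $5/(2\pi^2)$. We have not determined the best coefficient for arbitrary weights. Equations \eqref{main} and \eqref{wide} show that $(N(B)-B)/\ln B$ stays bounded as $B\to\infty$, with lower limit at least $5/(2\pi^2)$.

\end{document}
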